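\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newenvironment{proof}{\quad{\it Proof:\ }}{\hfill\IEEEQED\par}
\newenvironment{proof-of}[1]{\quad{\it Proof of #1:\ }}{\hfill\IEEEQED\par}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dissipation Bounds the Order of Reduced Models of First-Order Biochemical Subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reduction of the Chemical Master Equation when the reduced model must itself be a reaction network. The retained species may have arbitrary kinetics. The eliminated species take part only in first-order conversions, among themselves and with $k$ retained species. We show that any such subnetwork can be replaced by one with $O(kL(\sigma/\eps+L^2\log^2L))$ species, with error $\eps$ in the joint law of where a molecule enters, where it leaves and how long it stays. Here $\sigma$ is at most the entropy produced per entering molecule, and $L$ is logarithmic in $k$, $1/\eps$ and the stiffness. The number of eliminated species does not appear, and no time-scale separation is assumed. Under detailed balance the order is therefore polylogarithmic. For small $\eps$ and sufficiently large stiffness, the bound is optimal in the worst case, up to a constant factor, whenever its dissipative term dominates. We deduce error bounds for the trajectories of the retained species which remain valid for bimodal networks.
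\end{abstract}

\section{Introduction - Models}
Molecule numbers in a biochemical network fluctuate, and their law obeys the \emph{Chemical Master Equation} (CME)
\begin{equation}\label{eq:cme}
\frac{\partial \Pr(n,t)}{\partial t}=\sum_\rho\big(\omega_\rho(n-\nu_\rho)\Pr(n-\nu_\rho,t)-\omega_\rho(n)\Pr(n,t)\big),
\end{equation}
where $n$ lists the molecule numbers, and reaction $\rho$ has propensity $\omega_\rho$ and changes $n$ by $\nu_\rho$. Each species adds a dimension to~\eqref{eq:cme}. Often most of the species are conformations, modification states or spatial positions of a molecule, which interconvert by first-order reactions and are of no interest in themselves. We ask how many species are needed to reproduce their effect on the rest of the network.

Fast species can be averaged out~\cite{thomas,kang,cappelletti}. Without a separation of time scales one can turn to projections. Sootla and Anderson~\cite{sootla} apply structured balancing~\cite{sandberg} to the Linear Noise Approximation, keeping chosen species and compressing the others. Their error bound requires block-diagonal Gramians and concerns the model linearised at a steady state. They observe that such a model cannot describe bimodality, and call for reduction methods that act on the CME. One obstacle is that balanced coordinates are not molecule numbers, so the reduced model has no CME. Methods which preserve positivity or the Markov property exist~\cite{reis,ishizaki,fornace}, but their bounds involve Gramians, clusters or spectra of the given system, and do not say in advance that a small model exists.

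A second line of work replaces a first-order subnetwork exactly by distributed delays~\cite{barrio,franco}. Delays can in turn be approximated by chains of first-order reactions~\cite{franco,ritschel}. Uniformisation~\cite{jensen} does this with $O(k\kappa/\eps)$ species, where $\kappa$ is the stiffness defined in Section~\ref{s:prel}. This count is large whenever some reactions are much faster than the subnetwork as a whole.

Stochastic thermodynamics suggests a different parameter. A precisely timed delay requires many states~\cite{aldous}, and by the uncertainty relations precision also requires dissipation~\cite{barato,gingrich,pal}. Recently Aznagulov~\cite{aznagulov} proved, for hidden chains of any size, that entropy production bounds the relative entropy from a sojourn-time density to the mixtures of exponentials. These results constrain a variance, or the distance to one fixed class of densities. We are not aware of an earlier bound, in terms of dissipation, on the order needed to reach a prescribed accuracy.

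\emph{Contributions.} For first-order subnetworks we prove that dissipation replaces stiffness in the count above, up to logarithms (Theorem~\ref{thm:upper}). For fixed $k$ the order is proportional to $\sigma/\eps$ times a logarithm, plus a polylogarithmic term, and only the latter remains under detailed balance. We then prove that the dissipative term is necessary in the worst case, including its factor $k$ and its logarithm, when $\eps$ is small and the stiffness is large enough (Theorem~\ref{thm:lower}). Finally, we attach an arbitrary nonlinear network and bound the error in the CME (Theorem~\ref{thm:cme}). This answers the call in~\cite{sootla} for eliminated species with first-order kinetics, although our construction is not a projection.

\textbf{\emph{Organisation.}} Section~\ref{s:prel} defines the models and parameters. Sections~\ref{s:upper} and~\ref{s:lower} contain the upper and lower bounds. Section~\ref{s:cme} treats the CME, and Section~\ref{s:ex} gives examples. Two technical lemmas are proved in the appendices.

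\textbf{\emph{Notation.}} The letters $c,C$ denote positive absolute constants, which may change from line to line. Logarithms are natural and $a_+=\max(a,0)$. For a matrix-valued function on $(0,\infty)$ we put $\|f\|_1=\sum_{i,j}\int|f_{ij}(t)|\,dt$. The Erlang density with $n$ stages and rate $q$ is $q^nt^{n-1}e^{-qt}/(n-1)!$.

\section{Preliminaries}\label{s:prel}
\subsection{First-Order Subnetworks}
\begin{defn}
A \emph{subnetwork} consists of $k$ retained species $X_1,\dots,X_k$, called \emph{ports}, a finite nonempty set $H$ of \emph{hidden} species, and conversions $x\to y$ with rate constants $q_{xy}\ge0$, where $x\ne y$ and at least one of $x,y$ is hidden. Every hidden species lies on a directed path from a port to a port. The \emph{order} of the subnetwork is $|H|$.
\end{defn}

We index ports by $i,j$ and arbitrary species by $x,y$. Degradation can be modelled by an inert port. Let $q_x=\sum_yq_{xy}$, and let $Q$ be the $H\times H$ matrix with off-diagonal entries $q_{xy}$ and diagonal entries $-q_x$. This matrix is Hurwitz. A \emph{passage} is the trajectory of one molecule from its entry into $H$ until its exit, and $T$ denotes its duration. A molecule of $X_i$ starts passages that end in $X_j$ with $T\in dt$ at rate $h_{ij}(t)\,dt$, where
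\[
h_{ij}(t)=\sum_{x,y\in H}q_{ix}(e^{tQ})_{xy}\,q_{yj}.
\]

Choose any reference concentrations $m_i>0$ for the ports, and let $m_x>0$, $x\in H$, be the resulting steady state. The fluxes $a_{xy}=m_xq_{xy}$ are then \emph{balanced}:
\begin{equation}\label{eq:balance}
\sum_ya_{xy}=\sum_ya_{yx},\qquad x\in H.
\end{equation}
Let $J=\sum_{i}\sum_{x\in H}a_{ix}$ be the total entry flux. Then $f_{ij}=m_ih_{ij}/J$ is the joint probability density of the entry port, the exit port and the duration of a passage.

\begin{defn}
Consider a second subnetwork with the same ports and with kernels $\hat h_{ij}$. Put $\hat f_{ij}=m_i\hat h_{ij}/J$, using the $m_i$ and $J$ of the original. Its \emph{error} is $\|f-\hat f\|_1$.
\end{defn}

The error weights each port by its flux. It dominates the $\mathbb H_\infty$ distance between the Laplace transforms of $f$ and $\hat f$.

\subsection{Stiffness and Dissipation}
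The mean duration of a passage is $\tau=J^{-1}\sum_{x\in H}m_x$. With $\lambda=\max_{x\in H}q_x$, we call $\kappa=\lambda\tau\ge1$ the \emph{stiffness}. The \emph{dissipation} and the \emph{entropy production} per entering molecule are
\begin{equation}\label{eq:sigma}
\sigma=\frac1J\sum_{a_{xy}>a_{yx}}\frac{(a_{xy}-a_{yx})^2}{a_{xy}},\qquad
\sigma_{\rm th}=\frac1J\sum_{a_{xy}>a_{yx}}(a_{xy}-a_{yx})\log\frac{a_{xy}}{a_{yx}}.
\end{equation}
Up to a factor of two, $J\sigma$ is the pseudo-entropy production (cf.~\cite{shiraishi}). Since $\log z\ge1-1/z$, we have $\sigma\le\sigma_{\rm th}$. We also have $\sigma\le J^{-1}\sum a_{xy}\le1+\kappa$, so $\sigma$ is finite even if some reactions are irreversible.

The subnetwork is \emph{detailed balanced} if some choice of the $m_i$ gives $a_{xy}=a_{yx}$ for all $x,y$. For that choice $\sigma=0$. This is a property of the subnetwork alone, and the surrounding network may be far from equilibrium.

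\section{Model Reduction of First-Order Subnetworks}\label{s:upper}
Our main result is the following.

\begin{theorem}\label{thm:upper}
Consider a subnetwork with $k$ ports, whose dissipation and stiffness at some reference concentrations are $\sigma$ and $\kappa$. Let $0<\eps<1/2$ and $L=3+\log(k\kappa/\eps)$. Then there is a subnetwork with the same ports, error at most $\eps$, and order
\[
r\le C\,kL\Big(\frac\sigma\eps+L^2\log^2L\Big).
\]
Moreover, $\int\hat h_{ij}=\int h_{ij}$ for all $i,j$.
\end{theorem}

The proof splits the dynamics into a reversible exchange and a net current, and gives each its own clock. Randomising the clock of the current costs an error proportional to $\sigma$. The clock of the exchange needs no randomisation, because the dependence on it is regular enough to be expanded with nonnegative coefficients and a very small error.

Scaling all $m_i$ by one factor changes none of $f,\sigma,\kappa$, so in this section $J=1$. Write $a=a^s+a^c$, where
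\[
a^s_{xy}=\min(a_{xy},a_{yx}),\qquad a^c_{xy}=(a_{xy}-a_{yx})_+ .
\]
Both parts satisfy~\eqref{eq:balance}. Functions on $H$ are extended by zero to the ports, and carry the inner product $\ip g\psi=\sum_{x\in H}m_x\bar g_x\psi_x$ with norm $\|\cdot\|$. Then $Q=Q_s+Q_c$, where
\[
(Q_s\psi)_x=\frac1{m_x}\sum_ya^s_{xy}(\psi_y-\psi_x),\qquad
(Q_c\psi)_x=\frac1{m_x}\sum_ya^c_{xy}(\psi_y-\psi_x).
\]
For $x\in H$ put $u_i(x)=a_{ix}/m_x$ and $v_j(x)=q_{xj}$, and define
\[
\Phi_{ij}(\alpha,\beta)=\ip{u_i}{e^{\alpha Q_s+\beta Q_c}v_j},\qquad K_{ij}=\|u_i\|\,\|v_j\|.
\]
Thus $f(t)=\Phi(t,t)$. By~\eqref{eq:balance}, $u_i$ and $v_j$ are bounded by $\lambda$, and the total entry and exit fluxes both equal one. Hence $\sum_i\|u_i\|^2\le\lambda$ and $\sum_j\|v_j\|^2\le\lambda$, which gives
\begin{equation}\label{eq:K}
\sum_{i,j}K_{ij}\le k\lambda .
\end{equation}

We need one lemma for each clock. The first is a Harnack inequality. When $\beta=0$, the lower bound on the derivative in~\eqref{eq:harnack} is the continuous-time form of a theorem of Sa\u{g}lam~\cite{saglam}, whose proof also uses the entropy of a conditioned walk. We need both directions, in the presence of an arbitrary current.

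\begin{lem}\label{lem:harnack}
Let $\beta\ge0$. The function $\Phi_{ij}(\cdot,\beta)$ is entire, and $|\Phi_{ij}|\le K_{ij}$ for ${\rm Re}\,\alpha\ge0$. For $\alpha>0$ it is nonnegative and
\begin{equation}\label{eq:harnack}
|\alpha\,\partial_\alpha\Phi_{ij}|\le\Phi_{ij}\log(K_{ij}/\Phi_{ij}),
\end{equation}
where the right-hand side is read as zero if $\Phi_{ij}=0$.
\end{lem}
\begin{proof}
Drop the indices and put $G=\alpha Q_s+\beta Q_c$. The operator $Q_s$ is self-adjoint and nonpositive. By balance, ${\rm Re}\ip\psi{Q_c\psi}=-\frac12\sum a^c_{xy}|\psi_x-\psi_y|^2$. So $e^G$ is a contraction for ${\rm Re}\,\alpha\ge0$. For $\alpha>0$ the matrix $G$ is Metzler, and hence $\Phi\ge0$.

By continuity and homogeneity it suffices to prove~\eqref{eq:harnack} for strictly positive unit vectors $u,v$. For $0\le t\le1$ let $g=e^{tG^\dagger}u$ and $\psi=e^{(1-t)G}v$, where $G^\dagger$ is the adjoint. Both are strictly positive on $H$, and $\ip g\psi=\Phi$. Define
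\[
\Theta(t)=\sum_{x\in H}m_xg_x\psi_x\log(\psi_x/g_x).
\]
Jensen's inequality with weights $m_xg_x\psi_x/\Phi$ gives $\Theta(1)\le\Phi\log(\|v\|^2/\Phi)$ and $-\Theta(0)\le\Phi\log(\|u\|^2/\Phi)$. Therefore
\begin{equation}\label{eq:ends}
\Theta(1)-\Theta(0)\le2\Phi\log(1/\Phi).
\end{equation}

For a pair $(x,y)$ put $A=g_x\psi_y$, $B=g_y\psi_x$ and $D=g_x\psi_x+g_y\psi_y\ge2\sqrt{AB}$. If $x$ or $y$ is a port, then $A=B=0$, and terms containing $\log(A/B)$ are read as zero. Differentiating,
\begin{align*}
\Theta'&=\ip g{G(\psi\log(\psi/g))}-\ip{g\log(\psi/g)}{G\psi}-2\ip g{G\psi}\\
&=\sum_{x,y}(\alpha a^s_{xy}+\beta a^c_{xy})\big(A\log(A/B)-2A+D\big),
\end{align*}
where balance was used to replace $2g_x\psi_x$ by $D$. Every bracket is nonnegative: it equals $D$ at a port, and otherwise it is at least $2A(z-1-\log z)$ with $z=\sqrt{B/A}$. We may thus discard the terms with $a^c$. Combining $(x,y)$ with $(y,x)$ and writing $\Delta=A+B-D$, we obtain
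\[
\Theta'\ge\alpha\sum_{\{x,y\}}a^s_{xy}\big((A-B)\log(A/B)-2\Delta\big).
\]
Now $(A-B)\log(A/B)\ge4(\sqrt A-\sqrt B)^2\ge4\Delta_+$, so the last bracket is at least $2|\Delta|$. Since $\ip g{Q_s\psi}=\sum_{\{x,y\}}a^s_{xy}\Delta$, it follows that $\Theta'\ge2\alpha|\ip g{Q_s\psi}|$. Duhamel's formula gives $\partial_\alpha\Phi=\int_0^1\ip g{Q_s\psi}\,dt$, and~\eqref{eq:ends} completes the proof.
\end{proof}

The second lemma rescales the currents at fixed concentrations. This perturbation is borrowed from proofs of the uncertainty relations~\cite{gingrich,dechant}.

\begin{lem}\label{lem:current}
Let $F^z(t)=\Phi(t,zt)$. For $1/2\le z\le2$ we have $\|\partial_zF^z\|_1\le C\sqrt\sigma$ and $\|\partial_z^2F^z\|_1\le C\sigma$.
\end{lem}
\begin{proof}
The fluxes $b=a^s+za^c$ are balanced and satisfy $a/2\le b\le2a$. The subnetwork with rate constants $b_{xy}/m_x$ therefore has the same steady state $m$. Its passages $i\to x_1\to\dots\to x_n\to x_{n+1}=j$ with holding times $t_1,\dots,t_n$ occur with intensity
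\[
\pi_z=b_{ix_1}\prod_{l=1}^n\frac{b_{x_lx_{l+1}}}{m_{x_l}}\exp\Big(-t_l\sum_y\frac{b_{x_ly}}{m_{x_l}}\Big).
\]
This measure has mass at most $2$, and the number of jumps $x\to y$ has integral $b_{xy}$ against it. Let $\tilde\pi_z\le4\pi_z$ be obtained by replacing $b_{ix_1}$ and the final factor $b_{x_nj}$ by $a_{ix_1}$ and $a_{x_nj}$. The path expansion of $e^{t(Q_s+zQ_c)}$ shows that $F^z$ is the marginal density of $(i,j,T)$ under $\tilde\pi_z$. At fixed $T$ this expansion converges locally uniformly in complex $z$, so it may be differentiated termwise.

Put $\gamma_{xy}=a^c_{xy}/b_{xy}$ on edges with $b_{xy}>0$, and
\[
M=\sum_{l=1}^n\Big(\gamma_{x_lx_{l+1}}-t_l\sum_y\frac{a^c_{x_ly}}{m_{x_l}}\Big).
\]
Then
\[
\partial_z\log\tilde\pi_z=M-\gamma_{x_nj},\qquad
\partial_z^2\log\tilde\pi_z=-\sum_{l<n}\gamma_{x_lx_{l+1}}^2 .
\]
Under $\pi_z$ the variable $M$ is a compensated sum of jumps. By the martingale isometry, $M^2$ has the same integral as $\sum_{l\le n}\gamma^2_{x_lx_{l+1}}$, and this is at most $\sum b_{xy}\gamma_{xy}^2\le2\sigma$. The first claim follows from the Cauchy--Schwarz inequality. The second follows from $\partial_z^2\tilde\pi_z=\tilde\pi_z\big((\partial_z\log\tilde\pi_z)^2+\partial_z^2\log\tilde\pi_z\big)$.
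\end{proof}

We now combine the two lemmas.

\begin{proof-of}{Theorem~\ref{thm:upper}}
It suffices to reach error $C\eps$. Let $\delta=e^{-2L}\le\eps^2/(k\kappa)$, $W=[7/8,9/8]$ and
\[
N=\lceil\sigma/\eps+C_1L^2\log^2L\rceil,
\]
where $C_1$ is a large absolute constant. In particular, every term $e^{-cN}$ below is at most $\delta$.

(i) \emph{Randomising the clock of the current.} Let $\Xi$ have the density $e_N(\xi)=Ne^{-N\xi}(N\xi)^N/N!$, which is the kernel of the Post--Widder formula~\cite{widder}. Then $1/\Xi$ has mean $1$ and variance $1/(N-1)$, and Chernoff's bound gives $\E[1+\Xi;\,\Xi\notin W]\le Ce^{-cN}$. Define $\tilde f=\E[F^{1/\Xi};\,\Xi\in W]$. Taylor's formula at $z=1$ and Lemma~\ref{lem:current} yield
\[
\|f-\tilde f\|_1\le\Pr(\Xi\notin W)+C\sqrt\sigma\,\big|\E[1/\Xi-1;\,\Xi\notin W]\big|+C\sigma/N
\le C(\sigma/N+e^{-cN})\le C\eps,
\]
where the middle term was bounded by the Cauchy--Schwarz inequality. Substituting $\beta=t/\xi$, we find
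\begin{equation}\label{eq:mix}
\tilde f(t)=\int_0^\infty R_\beta(t/\beta)\,\frac{d\beta}\beta,\qquad
R_\beta(\xi)=\Phi(\beta\xi,\beta)\,\xi e_N(\xi)\,\mathbf 1_W(\xi).
\end{equation}

(ii) \emph{Removing extreme time scales.} Restrict the integral to $\eps/\lambda\le\beta\le\tau/\eps$. The part removed lies between $0$ and $\tilde f$, and is supported where $t\le2\eps/\lambda$ or $t\ge\tau/(2\eps)$. Since $\Pr(T\le t)\le\lambda t$ and $\E T=\tau$, the mass of $f$ there is at most $4\eps$. By~(i), the restriction costs $C\eps$.

(iii) \emph{A positive expansion in the clock of the exchange.} Entries with $K_{ij}=0$ vanish. For the others, Lemma~\ref{lem:harnack} shows that $\xi\mapsto\Phi_{ij}(\beta\xi,\beta)/K_{ij}$ satisfies the hypotheses of Lemma~\ref{lem:poisson} in Appendix~\ref{app:poisson}. Apply that lemma with $2L$ in place of $L$, and call the resulting function $p_{ij\beta}$. Its coefficients are continuous in $\beta$, and $0\le p_{ij\beta}\le4$ on $(0,\infty)$. Replace the $(i,j)$ entry of $R_\beta$ by
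\[
K_{ij}\,p_{ij\beta}(\xi)\,\xi e_N(\xi),\qquad \xi>0.
\]
This changes the entry by at most $CK_{ij}\delta$ in $L_1$. The map $R\mapsto R(\cdot/\beta)/\beta$ preserves the $L_1$ norm. By~\eqref{eq:K} and~\eqref{eq:mix}, the total cost is at most $Ck\lambda\delta\tau/\eps\le C\eps$.

Each new entry is a nonnegative combination of the functions $\xi^{n-1}e^{-2N\xi}$ with $n\le4N$. Hence $f$ is within $C\eps$ of a matrix whose entries are nonnegative mixtures of Erlang densities, with at most $4N$ stages and with rates in $[2N\eps/\tau,\,2N\lambda/\eps]$.

(iv) \emph{Realisation.} Round each rate up to a power of two, $q$. At most $CL$ values of $q$ occur. An exponential stage is a sum of a geometric number of stages of rate $q$, with success probability at least $1/2$. So each of our Erlang densities is a mixture of Erlang densities of rate $q$. The weight of those with more than $16N$ stages is at most $\Pr({\rm Bin}(16N,1/2)<4N)\le e^{-2N}$, and we discard them.

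Next rescale each entry so that it has the same integral as $f_{ij}$. If an entry is zero, use a multiple of any one of the admissible Erlang densities instead. This at most doubles the error. We arrive at $\hat f$ with $\|f-\hat f\|_1\le C\eps$, where $\hat f_{ij}$ gives a weight $w_{ijqn}\ge0$ to the Erlang density with $n\le16N$ stages and rate $q$. For each $j$ and $q$ introduce the chain
\[
Z_{j,q,16N}\xrightarrow{\ q\ }\cdots\xrightarrow{\ q\ }Z_{j,q,1}\xrightarrow{\ q\ }X_j,
\]
add the reactions $X_i\to Z_{j,q,n}$ with rate constants $w_{ijqn}/m_i$, and delete unreachable species. This subnetwork realises $\hat f$ and has order at most $CkLN$.
\end{proof-of}

\section{On Optimality of the Order}\label{s:lower}
The dissipative term cannot be improved, even if $\sigma$ is replaced by the larger quantity $\sigma_{\rm th}$ and the reduced subnetwork may have any graph and any rates.

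\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $k\ge1$, $0<\eps\le c$, $\sigma_0\ge C\eps$ and $\kappa_0\ge((1+\sigma_0)/\eps)^2$. Then there is a subnetwork with $k$ ports, and with $\sigma_{\rm th}\le\sigma_0$ and $\kappa\le\kappa_0$ at $m_i=1$, such that every subnetwork with error at most $\eps$ has order
\[
r\ge c\,k\,\frac{\sigma_0}\eps\log\kappa_0 .
\]
\end{theorem}

Suppose in addition that $\kappa_0\ge k$ and $\sigma_0/\eps\ge L^2\log^2L$, with $L=3+\log(k\kappa_0/\eps)$. Then $L\le C\log\kappa_0$, and Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst-case order is $\Theta(k\sigma_0\eps^{-1}\log\kappa_0)$.

The example contains a rarely used, precise timer for each port and each time scale. The difficulty is to show that a reduced model cannot share species between timers. We do this by inspecting a passage at an arcsine-distributed fraction of its duration, which makes its past and future conditionally independent.

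\begin{proof-of}{Theorem~\ref{thm:lower}}
Let $\eta$ be a small absolute constant, to be fixed at the end. The constants in (i)--(iii) do not depend on $\eta$, while those in the theorem do. Put
\[
p=\frac\eps\eta,\quad N=\Big\lfloor\frac{\sigma_0}{2p\log(1/\eta)}\Big\rfloor,\quad
\Lambda=\Big\lfloor\frac{\log\kappa_0}{4\log(1/\eta)}\Big\rfloor,\quad
\phi=\frac p{k\Lambda},\quad t_\ell=\eta^{-2\ell},\quad w_\ell=\frac{t_\ell}{\sqrt{\eta N}}.
\]
By the hypotheses we may assume $\eps\le\eta^2$ and $N\ge\eta^{-3}$. Then $p\le\eta$, $\Lambda\ge1$ and $w_\ell\le\eta t_\ell$.

(i) \emph{The subnetwork.} For each port $i$ and each $1\le\ell\le\Lambda$ take a separate ring
\[
X_i\rightleftharpoons Z_1\rightleftharpoons\cdots\rightleftharpoons Z_N\rightleftharpoons X_i .
\]
Hidden molecules step right at rate $N/((1-\eta)t_\ell)$, and left at $\eta$ times this rate. The entry rates into $Z_1$ and $Z_N$ are $\phi/(1+\eta)$ and $\eta\phi/(1+\eta)$. These two numbers are then the rightward and leftward fluxes on every edge of the ring. Attach to each port one further species, with entry rate $(1-p)/k$ and return rate $1/\eps$. We obtain $J=1$ and $\sigma_{\rm th}\le(N+1)p\log(1/\eta)\le\sigma_0$. Also $\lambda\le(1+\sigma_0)/\eps\le\sqrt{\kappa_0}$ and $\tau\le t_\Lambda\le\sqrt{\kappa_0}$, so $\kappa\le\kappa_0$.

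Let $E_{i\ell}$ be the event that a passage enters and leaves at port $i$ and has $|T-t_\ell|\le w_\ell$. These events are disjoint. Let $E_0$ be the event that $T>1$ and no $E_{i\ell}$ occurs. The walk on $\mathbb Z$ with the rates of the ring, started at $1$, ever visits $0$ with probability $\eta$. Its hitting time of $N+1$ has mean $t_\ell$ and variance $(1+\eta)t_\ell^2/((1-\eta)N)$. By Chebyshev's inequality, a passage through ring $(i,\ell)$ lies in $E_{i\ell}$ with probability at least $1-4\eta$. Passages with $T>1$ through the $k$ further species have mass at most $\eps=\eta p$.

Now take any subnetwork with error at most $\eps$, and let $\Pi$ be the intensity measure of its passages at $m_i=1$. The preceding estimates give
\begin{equation}\label{eq:peaks}
\Pi(E_0)+\sum_{i,\ell}|\Pi(E_{i\ell})-\phi|\le C\eta p .
\end{equation}

(ii) \emph{Assigning species to timers.} Draw $U$ independently of the passage, with density $1/(\pi\sqrt{u(1-u)})$ on $(0,1)$. Let $s=UT$ and $s'=(1-U)T$, and let $x$ be the species occupied at time $s$. Since $ds\,ds'=T\,du\,dT$, the joint density of $(i,s,x,s',j)$ is
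\begin{equation}\label{eq:product}
\frac1\pi\cdot\frac{\sum_y\hat q_{iy}(e^{s\hat Q})_{yx}}{\sqrt s}\cdot\frac{\sum_y(e^{s'\hat Q})_{xy}\,\hat q_{yj}}{\sqrt{s'}} .
\end{equation}
On the event $G=\{s>2,\ s'>2\}$ define labels $\chi=(i,\ell)$ and $\chi'=(j,\ell')$ by $s\in(2t_{\ell-1},2t_\ell]$ and $s'\in(2t_{\ell'-1},2t_{\ell'}]$, where $\ell,\ell'$ range over all positive integers. By~\eqref{eq:product}, the labels are independent given $x$ and $G$.

For a passage in $E_{i\ell}$, the event $G$ holds and $\chi=\chi'=(i,\ell)$, unless $\min(U,1-U)\le4\eta^2$. This exception has probability at most $4\eta$. By~\eqref{eq:peaks}, the event $G\cap\{\chi\ne\chi'\}$ has mass at most $C\eta p$.

Assign to each $x$ a most likely value $\chi_x$ of $\chi$ given $x$ and $G$. Independence implies $\Pr(\chi\ne\chi_x\mid x,G)\le\Pr(\chi\ne\chi'\mid x,G)$. The sets $V_{i\ell}=\{x:\chi_x=(i,\ell)\}$ are disjoint, and the events $E_{i\ell}\cap\{x\notin V_{i\ell}\}$ therefore have total mass at most $C\eta p$. Let $E'_{i\ell}$ consist of the passages in $E_{i\ell}$ which spend time at most $t_\ell/8$ outside $V_{i\ell}$. As the density of $U$ is at least $2/\pi$, we conclude that
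\begin{equation}\label{eq:own}
\sum_{i,\ell}\Pi(E_{i\ell}\setminus E'_{i\ell})\le C\eta p .
\end{equation}

(iii) \emph{Isolating one timer.} Let $\Pi_{i\ell}$ be the measure $\Pi$ multiplied by the weight
\[
e^{-\eta T/t_\ell}\,\mathbf 1\{\text{entry at }i,\ T>t_\ell/8\}.
\]
For a given passage, the largest $\ell$ with $T>t_\ell/8$ contributes a weight at most $1$. The other indices together contribute at most $\sum_{n\ge1}\exp(-\eta^{1-2n}/8)\le\eta$. For a passage in $E_{i\ell}$ this largest index is $\ell$, and passages with $T\le1$ have no weight. Hence~\eqref{eq:peaks} and~\eqref{eq:own} give
\[
\sum_{i,\ell}\Big(\Pi_{i\ell}\big((E'_{i\ell})^c\big)+\big(\phi-\Pi(E'_{i\ell})\big)_+\Big)\le C\eta p=C\eta\phi\,k\Lambda .
\]
For at least half of the pairs $(i,\ell)$ the summand is at most $2C\eta\phi$. The weight is at least $e^{-2\eta}$ on $E'_{i\ell}$. So for such a pair, $E'_{i\ell}$ has probability at least $1-C\eta$ under the normalisation of $\Pi_{i\ell}$.

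Under this probability law, the trajectory after time $t_\ell/8$ is an absorbing Markov chain. Indeed, it is the Doob transform with rates $\hat q_{xy}\psi_y/\psi_x$, where $\psi_x=\E_xe^{-\eta T/t_\ell}$ for hidden $x$ and $\psi=1$ at the ports. On $E'_{i\ell}$ its lifetime is within $w_\ell$ of $7t_\ell/8$, and it spends time at least $t_\ell/2$ in $V_{i\ell}$. Fix $\eta$ small enough that $C\eta\le1/10$. Lemma~\ref{lem:as} in Appendix~\ref{app:as} gives $|V_{i\ell}|\ge ct_\ell^2/w_\ell^2=c\eta N$. Summing over these pairs yields $r\ge c\eta Nk\Lambda$, which is the claim.
\end{proof-of}

\section{Structured Model Reduction of the Chemical Master Equation}\label{s:cme}
We now attach the subnetwork to a \emph{core}: finitely many species, including the ports, with finitely many reactions among them. Let $n$ denote the molecule numbers of the core. The propensities $\omega_\rho(n)$ are arbitrary, provided no reaction makes a count negative. The reduced network has the same core and the subnetwork of Theorem~\ref{thm:upper}, and $\hat n$ denotes its core counts. Write $|\cdot|$ for the $\ell_1$ norm of a vector and $\bar q=\max_iq_i$.

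\begin{theorem}\label{thm:cme}
Suppose both networks are nonexplosive and start from the same deterministic core state, with no hidden molecules. Let $\Omega$ be such that $\E n_i(t)\le\Omega m_i$ for all ports $i$ and all $t\le t_f$. Then the following hold.

(i) The laws of the trajectories $n$ and $\hat n$ on $[0,t_f]$ differ by at most $\eps J\Omega t_f$ in total variation.

(ii) If $\sum_\rho|\nu_\rho|\,|\omega_\rho(n)-\omega_\rho(n')|\le K|n-n'|$ for all $n,n'$, then there is a coupling with
\[
\E\,|n(t)-\hat n(t)|/\Omega\le2\eps Jt\,e^{(K+2\bar q)t},\qquad t\le t_f .
\]

(iii) The deterministic rate equations of the two networks have the same steady states in the core variables.
\end{theorem}
\begin{proof}
Hidden molecules move independently of each other and of the core, so the exit port and the duration can be drawn at the moment of entry (cf.~\cite{barrio}). Take independent unit Poisson point processes, one for each $\rho$ and one for each pair $(i,j)$. A point $(t,u)$ fires reaction $\rho$ if $0<u\le\omega_\rho(n(t-))$. A point $(t,s,u)$ removes one $X_i$ at time $t$ and adds one $X_j$ at time $t+s$ if $0<u\le n_i(t-)h_{ij}(s)$. Construct $\hat n$ from the same points, using $\hat h$.

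(i) The trajectories agree until some point is accepted by only one network. Before that time, such points arrive at rate $\sum_{i,j}n_i\int|h_{ij}-\hat h_{ij}|$. The expectation of this expression is at most $\eps J\Omega$.

(ii) Let $d(t)=\E|n(t)-\hat n(t)|$, which is locally bounded because the propensities grow at most linearly. A point accepted by only one network contributes at most $|\nu_\rho|$ to the difference at any later time, or at most $2$ if it is a passage. Since $\sum_j\int\hat h_{ij}=q_i$, we obtain
\[
d(t)\le\int_0^t\big((K+2\bar q)d(s)+2\eps J\Omega\big)\,ds,
\]
and Gronwall's lemma applies.

(iii) At a steady state the hidden concentrations are determined by the port concentrations $z_i$. The flux from $i$ to $j$ through the subnetwork is $z_i\int h_{ij}=z_i\int\hat h_{ij}$.
\end{proof}

Suppose the subnetwork is detailed balanced, and choose the $m_i$ so that $\sigma=0$. Taking $\eps=\min\{1/4,\delta/(J\Omega t_f)\}$, we reproduce the probability of every event of the core to within $\delta$. The order is $O(kL^3\log^2L)$, and $\Omega$, $t_f$ and $1/\delta$ enter only through the logarithm $L$. In particular, switching between the modes of a bistable core is captured. For fixed $k$, $\kappa$ and $J$, even $t_f=1/\delta=e^{O(\Omega)}$ requires only $O(\Omega^3\log^2\Omega)$ hidden species. For a driven subnetwork, part~(ii) is the more useful statement, because there $\eps$ need not shrink with $\Omega$.

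\section{Examples}\label{s:ex}
\subsection{An Allosteric Protein}
Consider a protein with $M$ two-state subunits. Single subunits switch at rates in $[1/b,b]$ which obey detailed balance, with arbitrary cooperativity. Suppose that only $k<2^M$ of the $2^M$ conformations bind ligands or catalyse reactions, and take these as ports. Equilibrium concentrations differ by a factor of at most $b^{2M}$, so $\lambda\le Mb$ and $\tau\le2^Mb^{2M+1}$. For fixed $b$ we get $L=O(M+\log(1/\eps))$. The exponentially many hidden conformations can thus be replaced by $O(kL^3\log^2L)$ species, without any symmetry assumption.

\subsection{Driven Transport on a Fine Mesh}
Take a ring of one port and $M$ hidden compartments, with rightward rates $1$ and leftward rates $e^{-A/(M+1)}$ for a fixed affinity $A>0$. Here $m\equiv1$, $\kappa=M$ and $\sigma\le A^2/M$. Only a fraction of order $1/M$ of the passages go round the ring, so resolving them requires $\eps=\eps_0/M$ with $\eps_0$ small. Theorem~\ref{thm:upper} gives order $O(LA^2/\eps_0+L^3\log^2L)$ with $L=3+\log(M^2/\eps_0)$, which is polylogarithmic in the number of compartments. A bound with $(1+\sigma)/\eps$ in place of $\sigma/\eps$ would give no reduction here.

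\section{Conclusion}
We have shown that the number of species needed to imitate a first-order subnetwork is controlled by its number of ports and its dissipation per molecule, with stiffness entering only logarithmically. In the range of Section~\ref{s:lower} the worst-case order is $\Theta(k\sigma\eps^{-1}\log\kappa)$. The reduced model is a reaction network, and the error bounds hold for its CME with a nonlinear core.

Several questions remain. We do not know the best power of $L$ under detailed balance. Our reduced subnetwork is irreversible even when the original is detailed balanced, so it should not be used to estimate entropy production. Finally, bimolecular reactions of hidden species destroy the independence of passages, and our results do not cover their elimination.

\appendices
\section{A Technical Lemma for the Proof of Theorem~\ref{thm:upper}}\label{app:poisson}
\begin{lem}\label{lem:poisson}
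There is an absolute constant $C_0$ with the following property. Let $L\ge3$, $\delta=e^{-L}$ and $N\ge C_0L^2\log^2L$. Let $\varphi$ be analytic with $|\varphi|\le1$ on ${\rm Re}\,\xi>0$. Suppose that $\varphi\ge0$ and $|\xi\varphi'|\le\varphi\log(1/\varphi)$ for $\xi>0$. Then there are $b_n\in[0,4]$ such that
\[
p(\xi)=\sum_{3N/4\le n\le5N/4}b_n\,e^{-N\xi}\frac{(N\xi)^n}{n!}
\]
satisfies $|p-\varphi|\le3\delta$ on $[7/8,9/8]$. The $b_n$ are affine functions of finitely many Taylor coefficients of $\varphi$ at $1$.
\end{lem}
\begin{proof}
Let $\Psi=\varphi+\delta$. Since $\varphi\log(1/\varphi)\le L\varphi+\delta$, we have $|\xi\Psi'|\le L\Psi$ for $\xi>0$. Let $P$ be the Taylor polynomial of $\Psi$ at $1$ of degree $d=\lceil2L\rceil$. The Taylor coefficients of $\varphi$ at $1$ have modulus at most $1$, so
\begin{equation}\label{eq:taylor}
|P-\Psi|\le2^{-d}\le\delta/2\quad\text{for }|\xi-1|\le1/2 .
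\end{equation}

Fix $\xi_0\in[3/4,5/4]$ and put $\mu=\Psi(\xi_0)\in[\delta,2]$. The subharmonic function $\log|\Psi(\xi_0+z)/\mu|$ is at most $2L|z|$ for real $z\in[-1/4,1/4]$, and at most $2L$ on $|z|=1/4$. On the upper half-disc consider the harmonic function $Y(z)={\rm Re}\,z-\frac2\pi{\rm Im}(z\log z)$, that is,
\[
Y(\varrho e^{\mathrm i\theta})=\varrho\Big(\big(1-\tfrac{2\theta}\pi\big)\cos\theta+\tfrac2\pi\sin\theta\,\log\tfrac1\varrho\Big).
\]
It equals $|z|$ on the diameter, is at least $c$ on the arc $\varrho=1/4$, and is at most $2\varrho\log(1/\varrho)$. By the maximum principle, our subharmonic function is at most $CLY$. Using symmetry about the real axis and~\eqref{eq:taylor}, we get
\[
|P(\xi_0+z)|\le2\mu\exp\big(CL\varrho\log(1/\varrho)\big),\qquad|z|=\varrho\le1/4 .
\]
Cauchy's estimate with $\varrho=l/(12L\log L)$ now gives
\begin{equation}\label{eq:deriv}
|P^{(l)}(\xi_0)|/l!\le\mu\,(CL\log L/l)^l,\qquad1\le l\le d .
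\end{equation}

For an entire function $g$ define $b_n(g)$ by $g(\xi)=\sum_{n\ge0}b_n(g)e^{-N\xi}(N\xi)^n/n!$. Then $b_n(e^{z\xi})=(1+z/N)^n$. Suppose $\xi_0=n/N\in[3/4,5/4]$. The inequality $|(1+z)e^{-z}|\le e^{|z|^2/2}$, valid for all complex $z$, gives $|b_n(e^{z(\xi-\xi_0)})|\le e^{|z|^2/N}$. By Cauchy's estimate on $|z|=\sqrt{lN}$,
\[
|b_n((\xi-\xi_0)^l)|\le\big(e\sqrt{l/N}\big)^l .
\]
Together with~\eqref{eq:deriv}, this yields
\[
|b_n(P)-P(\xi_0)|\le\mu\sum_{l\ge1}\big(CL\log L/\sqrt N\big)^l\le\mu/2
\]
if $C_0$ is large. As $|P(\xi_0)-\mu|\le\mu/2$, the numbers $b_n=b_n(P)$ lie in $[0,4]$ for $3N/4\le n\le5N/4$.

It remains to discard the other $n$. From $0\le b_n(\xi^l)\le(n/N)^l$ we get
\[
|b_n(P)|\le2\sum_{l=0}^d(1+n/N)^l\le2e^{d(1+n/N)} .
\]
For $\xi\in[7/8,9/8]$, a Poisson variable $n$ with mean $N\xi$ satisfies $\Pr(|n/N-1|>1/4)\le2e^{-cN}$ and $\E e^{2dn/N}\le e^{Cd}$. By the Cauchy--Schwarz inequality, $|P(\xi)-p(\xi)|\le e^{Cd-cN}\le\delta$. The claim follows from~\eqref{eq:taylor}.
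\end{proof}

\section{A Robust Aldous--Shepp Inequality}\label{app:as}
Aldous and Shepp~\cite{aldous} proved that the lifetime of a chain with $r$ transient states satisfies ${\rm Var}\,T\ge(\E T)^2/r$. We adapt their martingale argument so that it tolerates an error in total variation and counts only the states in a given set.

\begin{lem}\label{lem:as}
Let $X$ be a finite absorbing continuous-time Markov chain with lifetime $T$, let $V$ be a set of transient states, and let $t,t_V,w>0$. Suppose that, with probability at least $9/10$, both $|T-t|\le w$ and $X$ spends time at least $t_V$ in $V$. Then $|V|\ge c\,t_V^2/w^2$.
\end{lem}
\begin{proof}
Call a transient state $x$ \emph{sharp} if $\Pr_x(|T-\theta(x)|\le w)\ge3/4$ for some number $\theta(x)$, and fix such numbers. Let $\zeta$ be the first time at which $X$ is absorbed, occupies a state that is not sharp, or makes a jump that changes $\theta$ by more than $4w$. Put $Z_s=s+\theta(X_s)$ whenever $X_s$ is sharp. For a number $t'$ consider the martingale $Y_s=\Pr(|T-t'|>w\mid\mathcal F_s)$, where $\mathcal F$ is the natural filtration. Events of probabilities at least $1/2$ and $3/4$ intersect, so
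\begin{equation}\label{eq:sharp}
Y_s\le1/2\ \text{ and }\ X_s\text{ sharp}\quad\Longrightarrow\quad|Z_s-t'|\le2w .
\end{equation}

Start first from a sharp state $x$ and take $t'=\theta(x)$. Doob's inequality and~\eqref{eq:sharp} give $\Pr_x(\sup_{s<\zeta}|Z_s-Z_0|>2w)\le1/2$. Jumps of $Z$ before $\zeta$ have size at most $4w$, so the strong Markov property gives
\[
\Pr_x\Big(\sup_{s<\zeta}|Z_s-Z_0|>6nw\Big)\le2^{-n},\qquad n\ge1 .
\]
Hence ${\rm Var}_x(Z_{\zeta-})\le Cw^2$. Put $g(x)=\E_xZ_{\zeta-}$.

Return to the given initial law. Let $M_s=\E[Z_{\zeta-}\mid\mathcal F_s]$ if $X_0$ is sharp, and $M\equiv0$ otherwise. Then $M$ is a martingale with
\begin{equation}\label{eq:M}
M_s=s+g(X_s)\ \text{ for }s<\zeta,\qquad\E(M_\infty-M_0)^2\le Cw^2 .
\end{equation}
Take $t'=t$. With probability at least $6/10$ we have $\sup_sY_s\le1/4$. In that case every transient state visited is sharp, and $\zeta=T$ by~\eqref{eq:sharp}. So the event $G$ that $\zeta=T$ and the time in $V$ is at least $t_V$ has probability at least $1/2$.

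Let $[\alpha_l,\beta_l)$, $1\le l\le n$, be the successive holding intervals in $V$, and let $x_l$ be the corresponding states. Put $D_l=M_{\beta_l-}-M_{\alpha_{l+1}}$ for $l<n$. On $G$, equation~\eqref{eq:M} gives
\[
D_l=g(x_l)-g(x_{l+1})-(\alpha_{l+1}-\beta_l),\qquad
\sum_{l\le n}(\beta_l-\alpha_l)=M_{\beta_n-}-M_{\alpha_1}+\sum_{l<n}D_l .
\]
Erasing loops from $x_1,\dots,x_n$ leaves a set $I$ of fewer than $|V|$ steps, over which the differences $g(x_l)-g(x_{l+1})$ still sum to $g(x_1)-g(x_n)$. The gaps $\alpha_{l+1}-\beta_l$ are nonnegative, so $\sum_{l<n}D_l\le\sum_{l\in I}D_l$. By the Cauchy--Schwarz inequality, on $G$,
\[
t_V^2\le|V|\Big(4\sup_s(M_s-M_0)^2+\sum_{l<n}D_l^2\Big).
\]
The supremum has expectation at most $Cw^2$ by Doob's inequality. Each $-D_l$ is the jump of $M$ at $\beta_l$ plus its increment between the stopping times $\beta_l$ and $\alpha_{l+1}$. The squared jumps, and the squared increments over these disjoint intervals, each have total expectation at most $\E(M_\infty-M_0)^2$. Taking expectations, we obtain $t_V^2/2\le C|V|w^2$.
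\end{proof}

\end{document}
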